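# THE EIGENVALUE COMPLEMENTARITY PROBLEM OVER A RANDOMLY ROTATED SELF-DUAL CONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Pareto spectrum of a matrix can have exponentially many elements. In this article, the whole spectrum is localized when the matrices are prescribed, of bounded norm and large order, and the orthant, or any other self-dual cone, is rotated uniformly at random. The answer is governed by two normalized traces of a resolvent. Without symmetry, we give one condition under which the linear complementarity problem is solvable for every right-hand side, and another under which it is unsolvable for any given nonzero one, both with exponentially small failure probability. For symmetric matrices whose eigenvalue distributions and spectra converge, with finitely many limiting outliers, we obtain explicit inner and outer bounds for the limit of the Pareto spectrum. They coincide under a nondegeneracy condition. If there are no outliers and the limiting density is supported on $k$ intervals, inside which it is positive and continuous, there are at most $2k-1$ limit points. For $k=1$, every stationary point of the constrained Rayleigh quotient is asymptotically optimal in value.

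**Key words:** *eigenvalue complementarity problem, Pareto spectrum, orthogonally invariant matrix, statistical dimension, topological degree*

**Mathematics Subject Classification:** *90C33, 15A18, 60B20, 52A22*

## 1 Introduction

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*$. A pair $(x,w)$ is *complementary* if $x\in K$, $w\in K^*$ and $x^Tw=0$. Given $A,B\in\mathbb R^{n\times n}$ with $B$ positive definite, the Eigenvalue Complementarity Problem (**EiCP**) asks for $\lambda\in\mathbb R$ and $x\ne0$ such that

$$x\in K,\qquad (A-\lambda B)x\in K^*,\qquad x^T(A-\lambda B)x=0. \tag{1.1}$$

The set of these $\lambda$ is denoted by $\sigma_K(A,B)$. For $K=\mathbb R^n_+$ it is the Pareto spectrum, whose size can be exponential in $n$ [13, 14]. For symmetric data, it is the set of stationary values of $x^TAx/x^TBx$ on $K$.

Zhu, Lei and Xie [16] proposed a sequential quadratic programming (SQP) method for the symmetric Pareto **EiCP** and showed that, for a suitable penalty parameter, its accumulation points are stationary. Such a theorem does not say which eigenvalue is found, or where the others lie. Yet on their test matrices $A=Q^TDQ$, with $Q$ random orthogonal, six different algorithms almost always return the same eigenvalue. This suggests a question: how does the ordinary spectrum of a matrix determine its Pareto spectrum when the eigenvectors are in random position?

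The closest earlier results concern only the extreme eigenvalue. Montanari and Richard [11] found its limit on the orthant for Gaussian Wigner and Wishart matrices, including spiked ones. See [8] for other cones and [3] for evidence that this value is hard to certify. Amelunxen, Lotz, McCoy and Tropp [2] determined when a rotated cone meets a subspace, that is, when zero is a cone eigenvalue of an orthogonal projection. For the Lorentz cone, the whole spectrum can be computed by linear algebra [15].

In this paper, we treat the whole spectrum, for prescribed matrices and every self-dual cone. To describe the answer, let $B=I$ and let $A_n$ be symmetric. Suppose that the eigenvalue distribution of $A_n$ converges to $\mu$, and that its spectrum converges to a compact set $\Sigma$ with $\Sigma\setminus\operatorname{supp}\mu$ finite. Put

$$G_k(\omega)=\int\frac{d\mu(t)}{(t-\omega)^k},\qquad H(\omega)=\omega+\frac1{2G_1(\omega)} .$$

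Let $S$ consist of the atoms of $\mu$ of mass at least $1/2$ and of the values $H(\omega)$ with $G_2<\infty$, $G_1>0$ and $G_2\le2G_1^2$. Let $S^\circ$ consist of the values $H(\omega)$ with $\omega\notin\Sigma$, $G_1>0$ and $G_2<2G_1^2$. Theorem 4.3 shows that, for Haar orthogonal $Q_n$ and self-dual cones $K_n$, almost surely

$$\sigma_{K_n}(Q_n^TA_nQ_n,I)\longrightarrow S\setminus S^\circ \tag{1.2}$$

in the Hausdorff metric, provided that $S^\circ$ is dense in $S$. Without that proviso, all limit points still lie in $S\setminus S^\circ$, and every boundary point of $S^\circ$ is a limit. The function $H$ also describes the free compression of $\mu$ [12], that is, the limiting eigenvalue distribution of a principal submatrix of half the order. The limit (1.2) ignores the bulk of that distribution and selects only some of its edges.

The limit theorem follows from Theorems 3.3 and 3.5, which hold at finite order and also cover nonsymmetric matrices. The first gives criteria for the solvability of conic linear complementarity problems in random position.

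Several ingredients are classical. Averaging face by face goes back to the sign-invariant analysis of pivoting methods [1] and to conic integral geometry [2]. Degree theory is a standard tool in complementarity [7]. Marginal stability conditions resembling $G_2=2G_1^2$ arise in cavity calculations for random Lotka–Volterra equilibria [5]. The main new step is Theorem 2.4: for *every* solution $(x,w)$ with $x,w\neq0$, a fixed combination of $x/\|x\|$ and $w/\|w\|$ behaves like a uniformly random vector in any small prescribed family of quadratic forms.

Section 2 proves this isotropy theorem. Section 3 applies it to arbitrary matrices, and Section 4 passes to the limit in the symmetric case. Examples are given in Section 5 and conclusions in Section 6.

**Notation:** $\tau(T)=\operatorname{tr}(T)/n$. The operator and nuclear norms are $\|T\|$ and $\|T\|_*$, and $P_E$ is the orthogonal projection onto $E$. The matrix $Q$ is Haar distributed on $O(n)$, and $g$ is a standard Gaussian vector. Since $\sigma_K(Q^TAQ,Q^TBQ)=\sigma_{QK}(A,B)$, we fix the matrices and rotate the cone.

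## 2 Isotropy of Complementary Pairs

### 2.1 The parameters of a cone

Let $\Pi$ be the projection onto $K$. By Moreau's decomposition, $h\mapsto(\Pi h,\Pi h-h)$ is a bijection from $\mathbb R^n$ onto the complementary pairs. Define

$$\alpha=\frac{\mathbb E\|\Pi g\|^2}{n},\qquad \beta=1-\alpha,\qquad \rho=\sqrt{\alpha\beta},\qquad \mathbb E\,\Pi g=m\sqrt n\,e,$$

where $m\ge0$ and $\|e\|=1$. The numbers $\alpha n$ and $\beta n$ are the statistical dimensions of $K$ and $K^*$. Throughout the paper we fix $\kappa>0$ and assume only that

$$m^2\ge\kappa. \tag{2.1}$$

Since $\Pi g$ and $\Pi g-g$ have the same mean, Jensen's inequality gives $\alpha,\beta\ge\kappa$.

**Lemma 2.1.** *Every self-dual cone has $\alpha=\beta=1/2$ and $m^2\ge1/8$.*

*Proof.* The first claim follows from $K=K^*$. Let $a_k$ be the squared $L^2$ norm of the degree $k$ part of the Hermite expansion of $\Pi$, so that $a_0=m^2n$. Almost everywhere, $D\Pi$ is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts gives

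$$\sum ka_k=\mathbb E\|D\Pi(g)\|_F^2\le\mathbb E\operatorname{tr}D\Pi(g)=\mathbb E\,g^T\Pi g=\sum a_k=n/2.$$

Hence $a_0\ge\sum_{k\ge2}a_k$. Self-duality also gives $\sum(-1)^ka_k=\mathbb E\,\Pi(g)^T\Pi(-g)\ge0$. Thus $2a_0\ge\sum_{k\text{ even}}a_k\ge n/4$. □

We use the standard concentration of Lipschitz functions of Gaussian and uniform spherical vectors [10]. We also use the following case of [2, Theorem I]: for a subspace $V$ with $\dim V\le(\beta-\eta)n$,

$$\mathbb P(V\cap QK\ne\{0\})\le4e^{-\eta^2n/8}. \tag{2.2}$$

In this section, $C$ and $\gamma$ are positive constants depending only on $\kappa$.

### 2.2 The isotropy theorem

A family $(L_t)$ of linear subspaces of $\mathbb R^n\times\mathbb R^n$ is called *admissible* if

- (A1) the set $\mathcal Z=\{(x,w)\in\bigcup_tL_t: x^Tw=0\}$ is semialgebraic of dimension at most $n$;
- (A2) for each subspace $E\subset\mathbb R^n$, at most $n$ values of $t$ satisfy $L_t\cap(E\times E^\perp)\ne\{0\}$.

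Fix such a family, with $n\ge3$, and put

$$\mathcal Y=\{(x/\|x\|,w/\|w\|):(x,w)\in\mathcal Z,\ x\ne0,\ w\ne0\}.$$

Since $\mathcal Z$ is a cone, $\mathcal Y$ is semialgebraic of dimension at most $n-1$. Let $\mathcal N(K)$ be the set of complementary pairs of unit vectors. The first lemma permits a reduction to polyhedral cones.

**Lemma 2.2.** *Let $K,K_1,K_2,\dots$ be any closed convex cones whose projections satisfy $\Pi_j\to\Pi$ locally uniformly. For almost every $Q$, the set $\mathcal Y\cap\mathcal N(QK)$ is countable, and each of its points is the limit of a sequence of points of $\mathcal Y\cap\mathcal N(QK_j)$, defined for all large $j$.*

*Proof.* The function $\|\Pi h\|^2$ has gradient $2\Pi h$, which is not parallel to $h$ on

$$W=\{h:\|h\|=1,\ \|\Pi h\|^2=1/2\}.$$

So $W$ is empty or a $C^1$ manifold of dimension $n-2$. The map

$$\nu(h)=\Big(\frac{\Pi h}{\|\Pi h\|},\frac{\Pi h-h}{\|\Pi h-h\|}\Big)$$

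is Lipschitz on $W$ and sends $W$ onto $\mathcal N(K)$. For large $j$, the same formula with $\Pi_j$ defines continuous maps $\nu_j:W\to\mathcal N(K_j)$, and $\nu_j\to\nu$ uniformly.

Split $\mathcal Y$ into finitely many smooth manifolds [4]. Locally, an orthonormal pair $f$ can be completed smoothly to an orthogonal matrix $O_f$ with first two columns $f$. The equation $Q\nu(h)=f$ then says that

$$Q=\Phi(h,f,U):=O_f\operatorname{diag}(I_2,U)\,O_{\nu(h)}^T\quad\text{for some }U\in O(n-2).$$

Countably many such locally Lipschitz maps account for all $h\in W$ and $f\in\mathcal Y$. Their domains have dimension at most

$$(n-2)+(n-1)+\dim O(n-2)=\dim O(n).$$

Domains of smaller dimension have null images. For the others, Rademacher's theorem and the area formula [9] show that, for almost every $Q$, the map $\Phi$ has an invertible derivative at every preimage of $Q$.

These preimages are isolated, which proves countability, and each has local degree $\pm1$. The maps obtained by replacing $\nu$ with $\nu_j$ converge locally uniformly to $\Phi$. They therefore take the value $Q$ in any given neighborhood of such a preimage once $j$ is large. □

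**Lemma 2.3.** *Let $T$ be symmetric with $\tau(T)=0$ and $\|T\|\le1$, and let $0<\eta<1$. With probability at least $1-Cn^2e^{-\gamma\eta^2n}$, every $(u,v)\in\mathcal Y\cap\mathcal N(QK)$ satisfies*

$$\Big|\frac{m^2}{\rho^2}\,p^TTp-(Qe)^TT(Qe)\Big|\le\eta,\qquad p=\sqrt\beta\,u+\sqrt\alpha\,v. \tag{2.3}$$

*Proof.* We may assume that $\eta^2n$ is large. Let $K_j$ be generated by the first $j$ points of a dense sequence in $K$. Then $\Pi_j\to\Pi$ locally uniformly, and the parameters $\alpha,m,e$ converge. Violation of (2.3) is an open condition. By Lemma 2.2 and Fatou's lemma, it suffices to treat polyhedral cones, with $\kappa/2$ in place of $\kappa$.

So let $K$ be polyhedral and satisfy (2.1). For a face $F$, put $E=\operatorname{span}F$ and $F'=K^*\cap E^\perp$. Every element of $\mathcal N(K)$ lies in some $F\times F'$ with $0<\dim E<n$. Let $\eta_1$ be a small constant multiple of $\eta$.

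(i) *There are few candidates on each face.* By (A2), the set $\mathcal Y\cap(QE\times QE^\perp)$ is a continuous image of at most $n$ linear spaces, from each of which the subspaces $x=0$ and $w=0$ have been removed. It is thus a union of at most $4n$ connected sets. By Lemma 2.2 for the cone $E$, it is almost surely countable. It therefore has at most $4n$ points, which we call candidates.

(ii) *Most of the mass is typical.* Let $\pi_F=\mathbb P(\Pi g\in\operatorname{relint}F)$, so that $\sum_F\pi_F=1$. The event in question is $\{P_Eg\in\operatorname{relint}F,\ -P_{E^\perp}g\in F'\}$. Hence, if $\xi,\zeta$ are independent uniform unit vectors of $E$ and $E^\perp$, then $\mathbb P((\xi,\zeta)\in F\times F')=\pi_F$. Conditionally on this event, $(\xi,\zeta)$ has the law of $\nu(g)$ given $\Pi g\in\operatorname{relint}F$.

Call $(F,\xi,\zeta)$ *typical* if

$$\min(\dim E,\dim E^\perp)\ge\frac{\kappa n}4,\qquad \Big|e^T\xi-\frac m{\sqrt\alpha}\Big|\le\eta_1,\qquad\Big|e^T\zeta-\frac m{\sqrt\beta}\Big|\le\eta_1.$$

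The $1$-Lipschitz functions $\|\Pi g\|$, $\|\Pi g-g\|$, $e^T\Pi g$ and $e^T(\Pi g-g)$ concentrate around $\sqrt{\alpha n}$, $\sqrt{\beta n}$, $m\sqrt n$ and $m\sqrt n$. Given the face, $\|\Pi g\|^2$ is chi-square with $\dim E$ degrees of freedom. By Markov's inequality, the faces with $\dim E<\kappa n/4$ have total mass at most $2\,\mathbb P(\|\Pi g\|^2\le\kappa n/2)$. The same argument applies to $E^\perp$. Consequently,

$$\sum_F\mathbb P\big((\xi,\zeta)\in F\times F',\ (F,\xi,\zeta)\text{ not typical}\big)\le Ce^{-\gamma\eta^2n}. \tag{2.4}$$

(iii) *Averaging over the stabilizer of $E$.* Fix $F$ and replace $Q$ by $QU$, where $U$ is independent and Haar distributed on $O(E)\times O(E^\perp)$. This changes neither the law of the rotation nor the candidates. Call $Q$ *good* if

$$|\operatorname{tr}(TP_{QE})|\le\eta_1\dim E,\qquad|\operatorname{tr}(TP_{QE^\perp})|\le\eta_1\dim E^\perp.$$

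Spherical concentration, applied to each vector of a rotated orthonormal basis, shows that $Q$ is good except with probability $Cne^{-\gamma\eta^2n}$.

Condition on $Q$ and take a candidate $(u,v)$. The vectors $\xi=(QU)^Tu$ and $\zeta=(QU)^Tv$ are distributed as in (ii). Conditioning on them as well, we have

$$QUe=(e^T\xi)u+(e^T\zeta)v+r_1z_1+r_2z_2.$$

Here $r_1,r_2\in[0,1]$ are fixed, and $z_1,z_2$ are independent uniform unit vectors of $QE\cap u^\perp$ and $QE^\perp\cap v^\perp$.

Suppose that $Q$ is good and $(F,\xi,\zeta)$ is typical. The sum of the first two terms is within $2\eta_1$ of $(m/\rho)p$. Both spheres have dimension proportional to $n$, the quantities $z_i^TTz_i$ have mean $O(\eta_1)$, and all cross terms involving $z_1$ or $z_2$ have mean zero. By spherical concentration, (2.3) holds for the rotation $QU$ except with conditional probability $Ce^{-\gamma\eta^2n}$.

Now sum over candidates and faces, and use (2.4). The expected number of pairs violating (2.3) is at most

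$$4n\Big(Ce^{-\gamma\eta^2n}+\sum_F\pi_F\,C(n+1)e^{-\gamma\eta^2n}\Big).$$

Since $\sum_F\pi_F=1$, the lemma follows. □

A *splitting* is a pair of orthogonal vectors $y,z$ with $\|y\|^2=\beta$ and $\|z\|^2=\alpha$. The vectors $p=y+z$ and $q=(\alpha y-\beta z)/\rho$ are then orthonormal, and

$$y=\beta p+\rho q,\qquad z=\alpha p-\rho q. \tag{2.5}$$

The splitting is *$(\mathcal T,\eta)$-isotropic* if $|p^TTp-\tau(T)|\le\eta\|T\|$ for every $T\in\mathcal T$.

**Theorem 2.4.** *Let $K$ satisfy (2.1), let $(L_t)$ be admissible, let $\mathcal T$ be a finite nonempty set of matrices, and let $0<\eta<1$. With probability at least $1-Cn^2|\mathcal T|e^{-\gamma\eta^2n}$, the following holds for all $t$. If $L_t$ contains a nonzero complementary pair of $QK$, then*

$$((1-s)y,\,sz)\in L_t$$

*for some $s\in[0,1]$ and some $(\mathcal T,\eta)$-isotropic splitting $y,z$.*

*Proof.* Again we may assume that $\eta^2n$ is large. Let $\eta_1$ be a small multiple of $\eta$, depending on $\kappa$. The vector $p_0=Qe$ is uniform on the sphere, so we may assume that $|p_0^TTp_0-\tau(T)|\le\eta_1\|T\|$ for all $T\in\mathcal T$.

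Apply Lemma 2.3, with $\eta_1$, to the normalized symmetric parts of the matrices $T-\tau(T)I$. If a complementary pair has $x,w\ne0$, then $y=\sqrt\beta\,x/\|x\|$ and $z=\sqrt\alpha\,w/\|w\|$ have the required properties, because $m^2/\rho^2\ge4\kappa$.

Next consider pairs with $w=0$. By (A2) with $E=\mathbb R^n$, at most $n$ of the spaces $V_t=\{x:(x,0)\in L_t\}$ are nonzero. By (2.2), we may assume that those meeting $QK$ nontrivially have dimension at least $(\beta-\eta_1)n$. In each $V_t$ of such dimension, fix a subspace $V'$ with $|\dim V'-\beta n|\le\eta_1n$. By concentration, we may assume that $\big|\|P_{V'}p_0\|^2-\beta\big|\le2\eta_1$ for all these subspaces.

Rescale $P_{V'}p_0$ and $p_0-P_{V'}p_0$ to a splitting $y,z$. Then $\|y+z-p_0\|\le C\eta_1$, so the splitting is isotropic, and $(y,0)\in L_t$. Pairs with $x=0$ are treated in the same way, using $K^*$ and $\alpha$ in place of $K$ and $\beta$. □

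## 3 Solvability and Eigenvalues for Arbitrary Matrices

Fix $0<\varepsilon<1$ and $L\ge1$. An event holds *with overwhelming probability* if its probability is at least $1-Ce^{-\gamma n}$, where $C,\gamma>0$ depend only on $\kappa,\varepsilon,L$.

A matrix $M$ is called *$\varepsilon$-subcritical with shift $c$* if $\varepsilon\le c\le1/\varepsilon$, $\|(M+cI)^{-1}\|\le1/\varepsilon$, and $X=c(M+cI)^{-1}$ satisfies

$$\tau(X)=\beta,\qquad\tau(X^TX)\le\beta-\varepsilon. \tag{3.1}$$

This $X$ solves $MX=c(I-X)$. The opposite situation is measured by

$$d(M)=\min\Big\{\tfrac1n\|(1-s)MX-s(I-X)\|_*:\ s\in[0,1],\ \tau(X)=\beta,\ \tau(X^TX)\le\beta\Big\}.$$

We call $M$ *$\varepsilon$-supercritical* if $d(M)\ge\varepsilon$. For fixed $s$, this minimization is a convex program. Both notions depend on the cone only through $\beta$.

**Lemma 3.1.** *Let $\|Z\|\le L$, and let a splitting satisfy*

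$$|p^TZp|\le\eta<\frac{\kappa\varepsilon^2}{4(1+L)},\qquad \max\{\|Zp\|^2,\|Z^Tp\|^2\}\le\rho^2-\frac\varepsilon2 .$$

*Then no nonzero pair $(x,w)=(a_1y,a_2z)$ with $a_1,a_2\ge0$ solves*

$$\alpha x-\beta w=Z(x+w). \tag{3.2}$$

*Proof.* Suppose that one does, and normalize it by $\alpha a_1+\beta a_2=1$. Put $\delta=a_1-a_2$ and $k=\beta a_1+\alpha a_2$. Then $0\le k\le\min\{1/\kappa,1+|\delta|\}$. By (2.5), equation (3.2) reads

$$\rho^2\delta\,p+\rho\,q=kZp+\rho\delta\,Zq.$$

Since $\rho\le1/2$, both $\|Zp\|$ and $\|Z^Tp\|$ are at most $\rho-\varepsilon/2$. The inner product with $p$ gives $\rho|\delta|\le2\eta/(\kappa\varepsilon)$. The inner product with $q$ then gives

$$\rho\le(1+|\delta|)(\rho-\varepsilon/2)+L\rho|\delta|\le\rho-\varepsilon/2+(1+L)\rho|\delta|<\rho,$$

a contradiction. □

**Lemma 3.2.** *Let $M$ be $\varepsilon$-supercritical with $\|M\|\le L$, and let $b\in\mathbb R^n$. There are $\eta>0$ and a finite set $\mathcal T$, with $1/\eta$ and $|\mathcal T|$ bounded in terms of $\varepsilon,L$, such that for $n\ge1/\eta$ every $(\mathcal T,\eta)$-isotropic splitting satisfies*

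$$\operatorname{dist}\big((1-s)My-sz,\ \mathbb Rb\big)>\varepsilon/4\qquad\text{for all }s\in[0,1].$$

*Proof.* The expression is $(L+1)$-Lipschitz in $s$. By passing to a grid, it suffices to obtain the bound $\varepsilon/2$ for one fixed $s$. We may assume that $\|b\|\in\{0,1\}$.

Put $N=(1-s)M+sI$. The matrices in the definition of $d(M)$ are $X=\beta I+Z$ with $\tau(Z)=0$ and $\tau(Z^TZ)\le\rho^2$. By the minimax theorem, there is $\Gamma$ with $\|\Gamma\|\le1$ such that $\tau(\Gamma^T(NX-sI))\ge\varepsilon$ for all of them. Define

$$T_1=\Gamma^T(\beta N-sI),\qquad W=N^T\Gamma-\tau(N^T\Gamma)I.$$

Minimization over $Z$ yields $\tau(T_1)-\rho\,\tau(W^TW)^{1/2}\ge\varepsilon$.

Take $\mathcal T=\{T_1,\ W^TW,\ \Gamma^Tbb^T\Gamma\}$, and let $r=(1-s)My-sz=Ny-sp$. By (2.5) and $p\perp q$,

$$(\Gamma p)^Tr=p^TT_1p+\rho\,(Wp)^Tq\ge p^TT_1p-\rho\|Wp\|\ge\varepsilon-C_L\sqrt\eta .$$

Moreover $|(\Gamma p)^Tb|^2\le\eta+1/n\le2\eta$ and $\|r\|\le L+1$. Hence

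$$(\Gamma p)^Tr\le\operatorname{dist}(r,\mathbb Rb)+(L+1)\sqrt{2\eta}.$$

The claim follows for small $\eta$. □

Let $\mathrm{LCP}(M,b)$ be the problem of finding $x$ such that $(x,Mx+b)$ is complementary for $QK$. In the rest of this section, $\Pi$ projects onto $QK$, and we write $x=\Pi h$, $w=\Pi h-h$. The problem is then equivalent to $F_M(h)=-b$, where

$$F_M(h)=Mx-w.$$

Call $M$ *regular* if $F_M$ vanishes only at zero. Its Brouwer degree $\deg F_M$ at zero is then defined, and it is constant along paths of regular matrices. Since $F_M$ is positively homogeneous, a nonzero degree implies that $F_M$ is onto.

**Theorem 3.3.** *Let $K$ satisfy (2.1) and let $\|M\|\le L$.*

1. *If $M$ is $\varepsilon$-subcritical with shift $c$, then with overwhelming probability $M$ is regular, $\deg F_M=\operatorname{sign}\det(M+cI)$, and $\mathrm{LCP}(M,b)$ is solvable for every $b$.*
2. *If $M$ is $\varepsilon$-supercritical and $b\ne0$ is fixed, then with overwhelming probability $M$ is regular, $\deg F_M=0$, and $\mathrm{LCP}(M,b)$ has no solution.*

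*Proof.* (i) Put $Z=X-\beta I$, so that $\tau(Z)=0$ and $\tau(Z^TZ)\le\rho^2-\varepsilon$. Consider

$$L_t=\{(x,w):\alpha x-\beta w=tZ(x+w)\},\qquad0\le t\le1.$$

A point of $L_t$ is determined by $v=x+w$, through $x=\beta v+tZv$. Orthogonality of $x$ and $w$ is a polynomial equation in $(v,t)$, which at $t=0$ reads $\rho^2\|v\|^2=0$. It is therefore nontrivial, and (A1) holds. A nonzero point of $L_t\cap(E\times E^\perp)$ forces $\det(P_E-\beta I-tZ)=0$. This polynomial in $t$ does not vanish at $t=0$, so (A2) holds.

Apply Theorem 2.4 with $\mathcal T=\{Z,Z^TZ,ZZ^T\}$ and a small $\eta$, and apply Lemma 3.1 to $tZ$, with $1+\varepsilon^{-2}$ in place of $L$. With overwhelming probability,

$$J_t(h):=\alpha x-\beta w-tZ(x+w)\ne0\qquad\text{for all }h\ne0,\ t\in[0,1]. \tag{3.3}$$

Since $h^TJ_0(h)=\alpha\|x\|^2+\beta\|w\|^2>0$, all the maps $J_t$ have degree one. Now

$$J_1(h)=(M+cI)^{-1}(Mx-cw).$$

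Rescaling $w$ preserves complementarity. Thus the maps $Mx-rw$, $r>0$, vanish only at zero and all have degree $\operatorname{sign}\det(M+cI)$. Take $r=1$.

(ii) The subspace $\{(x,w):w-Mx\in\mathbb Rb\}$ has dimension $n+1$, and $x^Tw$ does not vanish identically on it. It is therefore an admissible family with one member. By Theorem 2.4 and Lemma 3.2, with overwhelming probability it contains no nonzero complementary pair. So $M$ is regular and $-b$ is not a value of $F_M$, which forces the degree to vanish. □

The degree detects only the parity of the number of negative eigenvalues of $M+cI$. For symmetric $M$, the number itself can be recovered.

Let $\mathcal H$ be the class of positively $2$-homogeneous functions with Lipschitz gradient whose only critical point is the origin. The origin is then the only bounded full orbit of the negative gradient flow. We say that the function has *type $j$* if the Conley index of the origin has the cohomology of a pointed $j$-sphere. The continuation and product properties of the index [6] give three facts:

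- The type is invariant under continuous deformations in $\mathcal H$, and hence, by polar decomposition, under invertible linear changes of variables.
- A nondegenerate quadratic form with $k$ negative squares has type $k$.
- The sum of such a form and a function $\phi\in\mathcal H$ of separate variables has type $j+k$ exactly when $\phi$ has type $j$.

For symmetric $M$, define on $\mathbb R^{2n}$

$$\Psi_M(h,v)=\tfrac12v^T(M-I)v+v^Th-\tfrac12\|\Pi h\|^2 .$$

Its critical points are given by $v=x$ and $Mx=w$. Thus $\Psi_M\in\mathcal H$ exactly when $M$ is regular.

**Lemma 3.4.** *Let $M$ be symmetric and $\varepsilon$-subcritical with shift $c$, and let $M+cI$ have $k$ negative eigenvalues. If (3.3) holds, then $\Psi_M$ has type $n+k$.*

*Proof.* For symmetric $D$, put

$$\Theta_D(h,v)=-\tfrac14v^TDv+\tfrac12v^Th+\tfrac14\|h\|^2-\tfrac12\|\Pi h\|^2.$$

Its critical points satisfy $v=x+w$ and $x-w=D(x+w)$. For $D_t=(2\beta-1)I+2tZ$, the last equation is $J_t(h)=0$. By (3.3), we can deform $D_1$ to $D_0$ within $\mathcal H$. Since $\|x-w\|=\|x+w\|$ and $\|D_0\|<1$, we can next shrink $D_0$ to zero. We can then shrink the last two terms to zero, which leaves $v^Th/2$. So $\Theta_{D_1}$ has type $n$.

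Put $N=M/c$, so that $D_1=(I-N)(I+N)^{-1}$. Positive multiples of $M$ are regular, so it suffices to find the type of $\Psi_N$. Regularity is an open condition. After a small perturbation of $N$, with the corresponding change in $D_1$, we may assume that $I-N$ is invertible. Completing squares in $v$ gives

$$\Psi_N=\tfrac12v_1^T(N-I)v_1+\phi(h),\qquad\Theta_{D_1}=-\tfrac14v_2^TD_1v_2+\phi(h),$$

with the same function $\phi(h)=\frac12h^T(I-N)^{-1}h-\frac12\|\Pi h\|^2$. The negative squares of the first form correspond to the eigenvalues of $N$ below $1$, and those of the second to the eigenvalues in $(-1,1)$. The difference between these counts is $k$. □

**Theorem 3.5.** *Let $K$ satisfy (2.1), let $B$ be positive definite, and let $\|A\|,\|B\|\le L$.*

1. *With overwhelming probability, $\sigma_{QK}(A,B)$ contains no $\lambda\in[-L,L]$ for which $A-\lambda B$ is $\varepsilon$-subcritical or $\varepsilon$-supercritical.*
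2. *Fix $\lambda_1<\lambda_2$ in $[-L,L]$ and put $M_i=A-\lambda_iB$. With overwhelming probability, $\sigma_{QK}(A,B)$ meets $(\lambda_1,\lambda_2)$ in each of the following cases:*

   *(a) one of $M_1,M_2$ is $\varepsilon$-subcritical and the other is $\varepsilon$-supercritical;*

   *(b) $A,B$ are symmetric, both $M_i$ are $\varepsilon$-subcritical with shifts $c_i$, and the matrices $M_i+c_iI$ have different numbers of negative eigenvalues.*

*Proof.* (i) Let $L_\lambda$ be the graph of $A-\lambda B$. Orthogonality determines $\lambda=x^TAx/x^TBx$, which gives (A1). The compression of $B$ to any subspace is invertible, so the compressed pencil has at most $n$ eigenvalues, which gives (A2). By Theorem 2.4, it suffices to find $\eta$ and a set $\mathcal T$ of bounded size for which no isotropic splitting solves

$$(1-s)(A-\lambda B)y=sz \tag{3.4}$$

at the values of $\lambda$ in question.

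For the supercritical values, choose an $\varepsilon/(4L)$-net among them and include the tests of Lemma 3.2, with $b=0$, at each point of the net.

For the subcritical values, consider all the matrices $Z=c(A-\lambda B+cI)^{-1}-\beta I$ that occur. By the resolvent identity, they are a Lipschitz function of $(\lambda,c)$, with a constant depending only on $\varepsilon,L$. They therefore have an $\eta$-net of bounded size in operator norm. Include $Z$, $Z^TZ$ and $ZZ^T$ for each point of this net. For small $\eta$, Lemma 3.1 then applies to every $Z$ that occurs. But (3.4) says that $((1-s)y,sz/c)$ solves (3.2), which that lemma excludes.

(ii) By Theorem 3.3, both endpoints are regular with overwhelming probability. If there were no eigenvalue between them, $A-\lambda B$ would be a path of regular matrices. In case (a), this contradicts the degrees in Theorem 3.3. In case (b), it contradicts the types in Lemma 3.4. □

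## 4 The Limiting Spectrum of the Symmetric EiCP

Throughout this section we make the following assumptions, and write $\sigma_n=\sigma_{Q_nK_n}(A_n,B_n)$.

- (H1) The cones $K_n$ satisfy (2.1) with a common $\kappa$, and their parameters $\beta_n$ converge to $\beta$. For self-dual cones this holds with $\beta=1/2$.
- (H2) The matrices $A_n,B_n$ are deterministic, symmetric and uniformly bounded, and $B_n\succeq b_0I$ for some $b_0>0$.
- (H3) For each $\lambda$, the empirical eigenvalue distribution of $A_n-\lambda B_n$ converges weakly to a measure $\mu_\lambda$, and its spectrum converges in the Hausdorff metric to a compact set $\Sigma_\lambda$.

Under (H2), assumption (H3) always holds along a subsequence. The sets $\sigma_n$ are uniformly bounded and contain the minimum of the constrained Rayleigh quotient. We write $\operatorname{Limsup}\sigma_n$ for the set of subsequential limits of points $\lambda_n\in\sigma_n$, and $\operatorname{Liminf}\sigma_n$ for the set of full limits.

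A probability measure $\pi$ is called *feasible with shift $c\ge0$* if some function $\chi$ satisfies

$$\int\chi\,d\pi=\beta,\qquad\int\chi^2d\pi\le\beta,\qquad t\chi(t)=c(1-\chi(t))\quad\pi\text{-a.e.} \tag{4.1}$$

For $c>0$, necessarily $\chi(t)=c/(t+c)$. For $c=0$, feasibility is equivalent to $\pi(\{0\})\ge\beta$. Define

$$S=\{\lambda:\mu_\lambda\text{ is feasible}\},$$

$$S^\circ=\Big\{\lambda:\mu_\lambda\text{ is feasible with a shift }c>0,\ -c\notin\Sigma_\lambda,\ \int\chi^2d\mu_\lambda<\beta\Big\}.$$

**Lemma 4.1.** *Let $\lambda_n\to\lambda$, possibly along a subsequence, and put $M_n=A_n-\lambda_nB_n$.*

1. *If $\lambda\notin S$, then $\liminf d(M_n)>0$.*
2. *If $\lambda\in S^\circ$ with shift $c$, then for some $\varepsilon>0$ and all large $n$, $M_n$ is $\varepsilon$-subcritical with shifts $c_n\to c$.*

*Proof.* (i) Suppose that $d(M_n)\to0$ along a subsequence, with minimizers $X_n$ and $s_n\to s$. Work in an eigenbasis of $M_n$. Let $(t_n,\chi_n)$ be the diagonal entries of $(M_n,X_n)$ at a uniformly random index. The nuclear norm dominates the sum of the absolute diagonal entries, so

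$$\mathbb E\chi_n=\beta_n,\qquad\mathbb E\chi_n^2\le\beta_n,\qquad\mathbb E|(1-s_n)t_n\chi_n-s_n(1-\chi_n)|\to0.$$

The pairs are tight and the $\chi_n$ are uniformly integrable. A limit in law $(t,\chi)$ therefore has $t\sim\mu_\lambda$, $\mathbb E\chi=\beta$, $\mathbb E\chi^2\le\beta$ and $(1-s)t\chi=s(1-\chi)$. If $s=1$, then $\chi=1$, contrary to $\beta<1$. So $\mathbb E[\chi\mid t]$ satisfies (4.1) with $c=s/(1-s)$, and $\lambda\in S$.

(ii) Near $r=c$, the resolvents $(M_n+rI)^{-1}$ are uniformly bounded for large $n$. The functions $r\,\tau((M_n+rI)^{-1})$ converge uniformly there to $f(r)=\int r/(t+r)\,d\mu_\lambda$. We have $f(c)=\beta$ and $cf'(c)=\beta-\int\chi^2d\mu_\lambda>0$. Hence there are $c_n\to c$ satisfying the equality in (3.1). The second trace in (3.1) converges to $\int\chi^2d\mu_\lambda<\beta$. □

**Theorem 4.2.** *Under (H1)–(H3), almost surely*

$$\overline{S^\circ}\setminus\operatorname{int}S\ \subset\ \operatorname{Liminf}\sigma_n\ \subset\ \operatorname{Limsup}\sigma_n\ \subset\ S\setminus S^\circ .$$

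*Proof.* By the Borel–Cantelli lemma, almost surely the conclusion of Theorem 3.5(1) holds for each $\varepsilon=1/j$ and all large $n$. Lemma 4.1 then gives the last inclusion.

Choose countable dense subsets of $S^\circ$ and of $\mathbb R\setminus S$. By Lemma 4.1 and Theorem 3.5(2a), almost surely each interval with one endpoint in each subset meets $\sigma_n$ for all large $n$. Every neighborhood of a point of $\overline{S^\circ}\setminus\operatorname{int}S$ contains such an interval. □

Now let $B_n=I$, and write $\mu=\mu_0$, $\Sigma=\Sigma_0$. Assumption (H3) then needs checking only at $\lambda=0$. With $G_k$ as in the introduction, put

$$H(\omega)=\omega+\frac{\beta}{G_1(\omega)},\qquad\mathcal A=\{a:\mu(\{a\})\ge\beta\},$$

$$U=\{\omega:G_2<\infty,\ G_1>0,\ \beta G_2\le G_1^2\},\qquad U^\circ=\{\omega\notin\Sigma:G_1>0,\ \beta G_2<G_1^2\}.$$

The substitution $\omega=\lambda-c$ in (4.1) gives

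$$S=H(U)\cup\mathcal A,\qquad S^\circ=H(U^\circ). \tag{4.2}$$

Off the support of $\mu$, and where $G_1\ne0$, differentiation gives

$$H'=1-\frac{\beta G_2}{G_1^2},\qquad H'''=-\frac{6\beta}{G_1^4}\int\Big(\frac{G_1}{(t-\omega)^2}-\frac{G_2}{t-\omega}\Big)^2d\mu(t). \tag{4.3}$$

In particular, $S^\circ$ is open. Also, $H'$ is strictly concave on each interval of this domain, unless $\mu$ is a point mass, in which case $H'=1-\beta$.

**Theorem 4.3.** *Assume (H1)–(H3) with $B_n=I$, and let $\Sigma\setminus\operatorname{supp}\mu$ be finite. With $S,S^\circ$ given by (4.2), almost surely*

$$\partial S^\circ\ \subset\ \operatorname{Liminf}\sigma_n\ \subset\ \operatorname{Limsup}\sigma_n\ \subset\ S\setminus S^\circ .$$

*If $S^\circ$ is dense in $S$, then $\sigma_n\to S\setminus S^\circ$ almost surely in the Hausdorff metric.*

*Proof.* We first show that each $\lambda\in S$ has a unique shift. Suppose that $(c,\chi)$ and $(c',\chi')$ satisfy (4.1) for $\mu_\lambda$, with $c\ne c'$. Then $c(1-\chi)\chi'=c'(1-\chi')\chi$, and integration gives $\int\chi\chi'\,d\mu_\lambda=\beta$. Hence $\int(\chi-\chi')^2d\mu_\lambda\le0$, so $\chi=\chi'$. Now (4.1) forces $\chi=1$, which is impossible.

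The compactness argument of Lemma 4.1(1), applied to solutions of (4.1), shows that $S$ is closed and that the shift $c(\lambda)$ is continuous. The map $\omega(\lambda)=\lambda-c(\lambda)$ sends $S$ into $U\cup\mathcal A$. It is injective, because $H$, extended by the identity on $\mathcal A$, is a left inverse.

By Theorem 4.2, it remains to treat $\lambda_0\in\partial S^\circ\cap\operatorname{int}S$. Then $\omega_0=\omega(\lambda_0)$ lies in an open interval $I_0\subset U\cup\mathcal A$.

At a point with $G_2(\omega)<\infty$ we have $\mu([\omega-r,\omega+r])=O(r^2)$. By differentiation of measures, such points form a $\mu$-null set. So on $I_0$ the measure $\mu$ is carried by the finite set $\mathcal A$. But $G_1<0$ immediately to the right of an isolated atom. Therefore $I_0$ misses $\operatorname{supp}\mu$, and $I_0\subset U$.

On $I_0$ we have $H'\ge0$, so (4.3) gives $H'>0$ there. Since $\lambda_0\notin S^\circ$, the point $\omega_0$ must be one of the finitely many points of $\Sigma\setminus\operatorname{supp}\mu$. For large $j$, both points $\omega_0\pm1/j$ lie in $U^\circ$. By Lemma 4.1(2), the matrices $A_n-H(\omega_0\pm1/j)I$ are eventually subcritical. After shifting, they become $A_n-\omega_n^\pm I$ with $\omega_n^\pm\to\omega_0\pm1/j$.

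These two matrices have different numbers of negative eigenvalues, since $A_n$ has an eigenvalue tending to $\omega_0$. By Theorem 3.5(2b), almost surely $\sigma_n$ eventually meets the interval between $H(\omega_0-1/j)$ and $H(\omega_0+1/j)$. Letting $j\to\infty$ gives $\lambda_0\in\operatorname{Liminf}\sigma_n$.

Finally, if $S^\circ$ is dense in the closed set $S$, then $\partial S^\circ=S\setminus S^\circ$. □

**Corollary 4.4.** *Assume (H1)–(H3).*

1. *Let $B_n=I$. Suppose that $\Sigma$ consists of $k$ disjoint nondegenerate intervals, and that $\mu$ has a density which is positive and continuous in their interiors. Then almost surely $\operatorname{Limsup}\sigma_n$ has at most $2k-1$ points.*
2. *For general $B_n$, suppose that each $\Sigma_\lambda$ is an interval, and that $\mu_\lambda$ has a density which is positive and continuous in its interior. Then almost surely $\sigma_n\to\{\lambda_*\}$, where $\lambda_*$ is the supremum of all $\lambda$ such that*

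$$\Sigma_\lambda\subset(-c,\infty)\quad\text{and}\quad\int\frac c{t+c}\,d\mu_\lambda(t)<\beta\quad\text{for some }c>0. \tag{4.4}$$

*For $B_n=I$, this value is $\lambda_*=\sup_{\omega<\min\Sigma}H(\omega)$.*

*Proof.* (i) The set $\mathcal A$ is empty. The set $U$ misses the interior of $\Sigma$, where $G_2=\infty$, and it misses $[\max\Sigma,\infty)$, where $G_1$ cannot be positive. In each gap $G_1$ is increasing, so $\{G_1>0\}$ is an interval, and $H'$ is strictly concave on it. If an endpoint of the gap belongs to $U$, then $H'$ extends continuously to that endpoint.

Thus the closure of each bounded gap contains at most two points of $U\setminus U^\circ$. The left half-line contains at most one, since $H'\to1-\beta$ at $-\infty$. Apply Theorem 4.2.

(ii) First suppose that $\lambda$ satisfies (4.4). The function $\psi(r)=\int(1+rt)^{-1}d\mu_\lambda$ is convex on $[0,1/c]$, and $\psi(0)=1>\beta>\psi(1/c)$. Hence $\psi(r)=\beta$ and $\psi'(r)<0$ at some $r\in(0,1/c)$. For $\chi=(1+rt)^{-1}$, we have $r\psi'(r)=\int\chi^2d\mu_\lambda-\beta$. So $\lambda\in S^\circ$, with shift $1/r$.

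Next let $\lambda\in S$ with shift $c$. As in (i), $c>0$ and $-c\le\min\Sigma_\lambda$. For $\lambda'<\lambda$,

$$A_n-\lambda'B_n\succeq A_n-\lambda B_n+(\lambda-\lambda')b_0I.$$

By monotonicity of eigenvalues, $\lambda'$ satisfies (4.4) with the same $c$, and so $\lambda'\in S^\circ$.

It follows that a point of $S\setminus S^\circ$ must be the maximum of $S$ and must equal $\lambda_*$. Since the sets $\sigma_n$ are nonempty and uniformly bounded, Theorem 4.2 completes the proof. □

## 5 Examples

In this section the cone is self-dual, so $\beta=1/2$.

### 5.1 Uniformly distributed eigenvalues

Let $A=Q^TDQ$ and $B=I$, where the entries of the diagonal matrix $D$ are independent, uniform on $[a,b]$, and independent of $Q$. Conditioning on $D$, we may apply Corollary 4.4(2). The substitution $\omega=\frac{a+b}2-\frac{b-a}2\coth u$ gives $G_1=2u/(b-a)$. Hence the entire spectrum converges to

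$$\lambda_*=\frac{a+b}2-\frac{b-a}2\Big(\coth u-\frac1{2u}\Big),\qquad\sinh u=\sqrt2\,u,\quad u>0.$$

The expression in parentheses is about $0.7715$.

This is a natural model for Test Problems 2 and 4 of [16], although the precise sampling distributions are not specified there. The table compares $\lambda_*$ with the eigenvalues reported in Tables 2 and 4 of that paper for Algorithm SSQP(D).

| $[a,b]$ | $n=500$ | $n=700$ | $n=1000$ | $n=2000$ | $\lambda_*$ |
|---|---|---|---|---|---|
| $[1,1000]$ | 110.4 | 117.9 | 129.0 | 115.4 | 115.2 |
| $[-100,1000]$ | 5.2 | 20.9 | 11.9 | 10.9 | 25.7 |

Every deviation is below $2\%$ of $b-a$. In this model, any method that reaches a stationary point, from any starting vector, attains the global minimum up to $o(1)$. The limiting objective value therefore cannot distinguish a local solver from a global one.

### 5.2 A limit with three points

Let $A_n$ be orthogonal projections with $\mu=\theta\delta_0+(1-\theta)\delta_1$, where $0<\theta<1$, and put $r=\sqrt{\theta(1-\theta)}$. Then $G_1>0$ exactly on $(-\infty,0)\cup(\theta,1)$, and

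$$H(\omega)=\frac12+\frac{\omega-\theta}2+\frac{r^2}{2(\omega-\theta)}.$$

For $\theta>1/2$ we find $S=(-\infty,0]$, and $\sigma_n\to\{0\}$. For $\theta<1/2$,

$$S=(-\infty,\tfrac12-r]\cup[\tfrac12+r,1],\qquad\sigma_n\to\{\tfrac12-r,\ \tfrac12+r,\ 1\}.$$

A gap in the ordinary spectrum can thus create stationary values far above the minimum.

For $\theta<1/2$, Theorem 3.3 and Lemma 4.1 also show that solvability is not monotone in $\lambda$. With probability tending to one, $\mathrm{LCP}(A_n-\lambda I,b)$ is solvable for all $b$ if $\lambda<\frac12-r$. It is unsolvable for a given $b\ne0$ if $|\lambda-\frac12|<r$. It is again solvable for all $b$ if $\frac12+r<\lambda<1$.

## 6 Conclusions

In this paper, the **EiCP** over a randomly rotated cone satisfying (2.1) is reduced to conditions on two resolvent traces, in which the cone appears only through its statistical dimension. For symmetric matrices with $B=I$, under the hypotheses of Theorem 4.3, these conditions determine the limit of the whole spectrum whenever $S^\circ$ is dense in $S$. The limit is then the same for the orthant, the Lorentz cone and the semidefinite cone.

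Some questions remain. Theorem 4.3 does not decide the points of $S\setminus\overline{S^\circ}$, such as the point $1$ for $\theta=1/2$ in Section 5.2. For nonsymmetric pairs, we have not described the set of $\lambda$ left undecided by Theorem 3.5. Finally, the number of eigenvalues in each cluster and the size of their fluctuations are not determined here.

## References

[1] I. Adler and N. Megiddo, A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *J. ACM* 32 (1985) 871–895.

[2] D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014) 224–294.

[3] A.S. Bandeira, D. Kunisky and A.S. Wein, Average-case integrality gap for non-negative principal component analysis, arXiv:2012.02243, 2020.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

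[5] G. Bunin, Ecological communities with Lotka–Volterra dynamics, *Phys. Rev. E* 95 (2017) 042414.

[6] C. Conley, *Isolated Invariant Sets and the Morse Index*, American Mathematical Society, 1978.

[7] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[8] Y. Deshpande, A. Montanari and E. Richard, Cone-constrained principal component analysis, in: *Advances in Neural Information Processing Systems* 27, 2014.

[9] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[10] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[11] A. Montanari and E. Richard, Non-negative principal component analysis: message passing algorithms and sharp asymptotics, *IEEE Trans. Inform. Theory* 62 (2016) 1458–1484.

[12] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press, 2006.

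[13] A. Pinto da Costa and A. Seeger, Cone-constrained eigenvalue problems: theory and algorithms, *Comput. Optim. Appl.* 45 (2010) 25–57.

[14] A. Seeger, Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions, *Linear Algebra Appl.* 292 (1999) 1–14.

[15] A. Seeger and M. Torki, On eigenvalues induced by a cone constraint, *Linear Algebra Appl.* 372 (2003) 181–206.

[16] L. Zhu, Y. Lei and J. Xie, The sequential quadratic programming for symmetric Pareto eigenvalue complementarity problem, *Pac. J. Optim.* 19 (2023) 579–606.
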